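\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{property}{Property}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newcommand{\Dsum}{\overline\Delta}
\newcommand{\Dmax}{\Delta_{max}}

\begin{document}
\title{Single machine rescheduling for new orders:\\ the cost and the number of idle periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When new jobs are added to a single machine schedule and the time deviations of the old jobs are bounded, an optimal solution may have to stop the machine. We ask how much disruption such stops cause and how many are needed. We first show that the least total deviation, over all instances, with which $m$ gaps of unit length can be opened between old jobs is $(1+o(1))\,m\ln^2m/\pi^2$. The constant comes from the Hardy--Ramanujan count of overpartitions. We then let the disruption bound be exceeded by a fixed factor $1+\delta$, $\delta>0$, with no loss in the objective. In the worst case over regular objective functions and instances with a large number $n$ of old jobs, the number of idle periods needed is exactly $\lceil1/\delta\rceil-1$ for the maximum deviation and $\Theta(n/\log^2n)$ for the total deviation. The last lower bound uses step cost functions. For the four classical objectives that can require idle time under the total deviation, we prove a lower bound of $\Omega(\sqrt n)$, and of $\Omega(n)$ when $\delta=0$.
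\end{abstract}

\section{Introduction}
In rescheduling for new orders, a set of \textit{old jobs} has been scheduled optimally when a set of \textit{new jobs} arrives. All jobs must then be scheduled so as to minimize the objective function, while the \textit{disruption}, that is the maximum or the total deviation of the old jobs from their planned completion times, stays below a threshold. A job is also disrupted when it finishes early. It can therefore pay to stop the machine, even though the objective function is regular. Since every stop may involve a shutdown and a restart, it is natural to ask how many stops a good solution needs.

The model is due to \citet{HP04}, who showed that idle time is not needed for the total completion time, nor for the maximum lateness when the maximum deviation is bounded. \citet{LPR24} obtained the same conclusion for the total weighted completion time under the maximum deviation. \citet{RST22} solved the maximum lateness problem under the total deviation with idle time forbidden. The work closest to ours is that of \citet{RST23}. They observed that re-sequencing the old jobs can reduce the total deviation, and they divided ten problems into four that never need idle time and six that may. Each of their examples has a single idle period. The journal version \citep{RST25} adds algorithms for timing a fixed job sequence. Outside rescheduling, \citet{B06} minimized the number of idle periods for unit jobs with time windows, and \citet{CGLN14} gave algorithms that trade this number against throughput or flow time. We know of no earlier bound on the number of idle periods in rescheduling, apart from the cases where it is zero.

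In this paper, we make both the effect of re-sequencing and the need for idle time quantitative. With $n$ old jobs, the results are the following:
\begin{itemize}
\item opening $m$ unit gaps between the old jobs, for idle time or for new jobs, costs a total deviation of at least $m(m+1)/2$ if their order is kept; with re-sequencing, the least possible cost over all instances is $(1+o(1))\,m\ln^2m/\pi^2$;
\item if the bound on the maximum deviation may be exceeded by a factor $1+\delta$, $\delta>0$, then $\lceil1/\delta\rceil-1$ idle periods suffice for every regular objective; for large $n$, this many can be necessary for the number of late jobs and for the total tardiness;
\item for the total deviation and fixed $\delta>0$, $(\pi^2/(2\delta)+o(1))\,n/\ln^2n$ idle periods suffice for every regular objective; the constant is best possible if one may only advance jobs within the given sequence, and the order is best possible, for step cost functions, even if the sequence may be changed;
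\item under the total deviation, the maximum lateness, the total weighted completion time, the number of late jobs and the total tardiness can each need $\Omega(\sqrt n)$ idle periods for fixed $\delta>0$, and $\Omega(n)$ for $\delta=0$, with a single new job.
\end{itemize}

The proof of the first result borrows three ideas. Following disjoint orbits of a measure-preserving map is the argument behind the recurrence formula of \citet{K47}. Removing a path between the extreme vertices of a linear layout is familiar from work on the cutwidth of trees, see e.g.\ \citet{C85}. The balance between the depth and the width of our extremal tree resembles the trade-offs of \citet{BS80} for dynamic data structures.

Section 2 gives the notation and determines the disruption caused by gaps. Section 3 contains the bounds on the number of idle periods, and Section 4 concludes.

\section{Structural properties}
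\subsection{Notation}
The sets of old and new jobs are $J^O$ and $J^N$, and $n_O=|J^O|$. Job $j$ has a processing time $p_j>0$, is available at time $0$ and cannot be preempted. Its starting and completion times in a schedule $\sigma$ are $S_j(\sigma)$ and $C_j(\sigma)$. The objective $f$ is \textit{regular}: it is the sum or the maximum of nondecreasing costs $f_j(C_j)$. The classical cases are the maximum lateness $L_{max}$, the total (weighted) completion time $\overline C$ ($\overline{wC}$), the number of late jobs $\overline U$ and the total tardiness $\overline T$.

The instance includes a schedule $\pi^*$ of the old jobs which is optimal for $f$ and fills an interval $[0,P)$. For an old job $j$, let $x_j=C_j(\sigma)-C_j(\pi^*)$ and $\Delta_j=|x_j|$. Put $\Dmax=\max_j\Delta_j$ and $\Dsum=\sum_j\Delta_j$. The problems under study are $1|\Dmax\le\epsilon|f$ and $1|\Dsum\le\epsilon|f$. Times are real numbers; our examples have rational data and can be scaled to integers.

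An \textit{idle period} is a maximal interval, between time $0$ and the makespan, in which no job is processed. For an old job $j$, the \textit{original} and \textit{revised} intervals are
\[
O_j=[S_j(\pi^*),C_j(\pi^*)),\qquad R_j=[S_j(\sigma),C_j(\sigma)).
\]
We also put $O_0=[P,\infty)$. A \textit{gap} of $\sigma$ is a maximal interval, between time $0$ and the last old job, in which no old job is processed. Thus a gap consists of idle time and new jobs. The gap lengths are denoted by $g_1\ge g_2\ge\cdots$. In our constructions, a \textit{marker} is a block of consecutive, very short old jobs.

\begin{property}\label{pr:basic}
The following hold for every schedule $\sigma$.
\begin{enumerate}
\item[(i)] $\sum_rg_r\le\Dmax$.
\item[(ii)] If old jobs $i$ and $j$ are in opposite orders in $\pi^*$ and $\sigma$, then $\Delta_i+\Delta_j\ge p_i+p_j$.
\item[(iii)] If the old jobs keep their order and $g_m\ge1$, then $\Dsum\ge m(m+1)/2$.
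\end{enumerate}
\end{property}
\begin{proof}
(i) The last old job of $\sigma$ completes at $P+\sum_rg_r$, and by time $P$ in $\pi^*$. (ii) If $i$ precedes $j$ in $\pi^*$, add the inequalities $C_j(\pi^*)-C_i(\pi^*)\ge p_j$ and $C_i(\sigma)-C_j(\sigma)\ge p_i$. (iii) The old job that follows the $r$th gap of length at least one, in order of time, is delayed by at least $r$.
\end{proof}

We shall count integer sequences $z=(z_1,z_2,\dots)$ with finitely many nonzero entries. Let $\|z\|=\sum_ii|z_i|$, and let $\ell(z)$ be the index of the last nonzero entry, with $\ell(0)=0$. Define
\[
Z_A=\{z:\|z\|\le A\},\qquad Z'_A=\{z\in Z_A:\ell(z)\le A^{2/3}\}.
\]
For an integer $A$, the number of sequences with $\|z\|=A$ is the coefficient of $q^A$ in $\prod_{i\ge1}(1+q^i)/(1-q^i)$, which is the number $\overline p(A)$ of overpartitions of $A$ \citep{CL04}. The only external result used in our proofs is the formula $\overline p(A)\sim e^{\pi\sqrt A}/(8A)$ of \citet{HR18}.

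\begin{property}\label{pr:count}
$|Z_A|\le e^{\pi\sqrt A}$ for all $A\ge0$, and $\ln|Z'_A|\sim\pi\sqrt A$ as the integer $A$ tends to infinity.
\end{property}
\begin{proof}
The bound is trivial for $A=0$. For $A>0$ and $\theta>0$, the usual generating function estimate gives
\[
\ln|Z_A|\le\theta A+\sum_{i\ge1}\ln\frac{1+e^{-\theta i}}{1-e^{-\theta i}}
=\theta A+\sum_{s\text{ odd}}\frac2{s(e^{\theta s}-1)}\le\theta A+\frac{\pi^2}{4\theta},
\]
and we take $\theta=\pi/(2\sqrt A)$. A sequence in $Z_A\setminus Z'_A$ is obtained from a sequence in $Z_{A-A^{2/3}}$ by adding $\pm1$ to one of its first $A$ entries. Hence $|Z_A\setminus Z'_A|\le2A\exp(\pi\sqrt A-\pi A^{1/6}/2)=o(\overline p(A))$, and so $|Z'_A|\ge(1-o(1))\overline p(A)$.
\end{proof}

\subsection{Disruption caused by gaps}
Fix a schedule $\sigma$. A time instant before $P$ that lies in a gap was vacated by an old job. That job displaced another one, and so on, until the chain leaves $[0,P)$. We bound $\Dsum$ from below by a total cost of these chains, and show that few gaps have a cheap chain.

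Let $H_j$ be the smallest interval that contains $O_j\cup R_j$, and let $Q_j=H_j\setminus R_j$. Then $Q_j$ is an interval of length $\Delta_j$ that contains $O_j\setminus R_j$. Define the \textit{load} at time $t$ as $u(t)=|\{j\in J^O:t\in Q_j\}|$. We have
\begin{equation}\label{eq:load}
\Dsum=\int_0^\infty u(t)\,dt,\qquad u(t)\ge|\{j\in J^O:t\in H_j\}|-1,
\end{equation}
where the inequality holds because the intervals $R_j$ are disjoint.

Consider the digraph whose vertices are $0$ and the old jobs with $x_j\ne0$, with an arc from a job $i$ to a vertex $j\ne i$ whenever $R_i\cap O_j\ne\emptyset$. Give job $j$ the weight
\[
c_j=\min\{u(t):t\in O_j\setminus R_j\}\ge1,
\]
and put $c_0=0$. Let $D(j)$ be the least total weight of the vertices of a directed path from $j$ to $0$, or $\infty$ if there is no such path.

\begin{prop}\label{prop:ball}
For every integer $A\ge0$, at most $(2A+1)e^{\pi\sqrt A}$ vertices satisfy $D(j)\le A$.
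\end{prop}
\begin{proof}
Take a tree of shortest paths, directed towards the root $0$, on the vertices with finite $D$. Order the vertices from left to right by their intervals $O_j$. We delete the arcs of the tree in rounds $i=1,2,\dots$. At the start of a round, the remaining arcs form a forest of rooted trees. In each of these trees, we delete the arcs of the \textit{left path}, from its leftmost vertex to its root, and of the \textit{right path}, from its rightmost vertex to its root. Every tree with an arc loses at least one, so the process ends. The \textit{rank} of a job is the round in which its outgoing arc is deleted.

We first claim that a job $j$ of rank $r$ has $c_j\ge r-1$. Let $t\in O_j$ and $i\le r$. At the start of round $i$, job $j$ belongs to a tree with a root $\rho\ne j$. Suppose that $j$ is to the left of $\rho$; the other case is symmetric. Let $v_0,v_1,\dots,v_s=\rho$ be the left path. Each $R_{v_a}$, $a<s$, meets $O_{v_{a+1}}$. Hence $H_{v_0}\cup\dots\cup H_{v_{s-1}}$ is an interval which contains $O_{v_0}$ and meets $O_\rho$. It therefore contains $O_j$, and so $t\in H_v$ for some job $v$ of rank $i$. The values $i=1,\dots,r$ give $r$ different jobs, and the claim follows from \eqref{eq:load}.

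Next, we encode each vertex $j$ by a sequence $z$. Let $\rho_i$ be the root of the tree containing $j$ at the start of round $i$. Then $\rho_1=0$, and $\rho_i=j$ for all large $i$. The vertex $\rho_{i+1}$ lies on the left or the right path of that tree, at some number $h\ge0$ of arcs from $\rho_i$. Put $z_i=-h$ if it lies on the left path, and $z_i=h$ otherwise. Since $\rho_i$ and $z_i$ determine $\rho_{i+1}$, different vertices get different sequences.

The tree path from $j$ to $0$ contains exactly $|z_i|$ jobs of rank $i$. By the claim, and since all jobs have weight at least one,
\[
D(j)\ge|z_1|+\sum_{i\ge2}(i-1)|z_i|.
\]
If $D(j)\le A$, then $|z_1|\le A$ and $(z_2,z_3,\dots)\in Z_A$. Property~\ref{pr:count} completes the proof.
\end{proof}

For $r\ge1$, let $\beta_r$ be the least integer $A\ge0$ with $(2A+1)^2e^{\pi\sqrt A}\ge r$. This sequence is nondecreasing, it is positive for $r\ge2$, and $\beta_r\sim\ln^2r/\pi^2$.

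\begin{thm}\label{thm:ineq}
Every schedule satisfies $\Dsum\ge\sum_r\beta_rg_r$.
\end{thm}
\begin{proof}
Define $\tau:[0,P)\to\bigcup_jR_j$ by $\tau(t)=t+x_j$ for $t\in O_j$. This map is a bijection and preserves length. Let $G$ be the union of the gaps. The \textit{chain} of $t\in G$ is $t,\tau(t),\tau^2(t),\dots$, and it ends at its first point in $O_0$. Let $G_s$ be the set of $t\in G$ for which $\tau^s(t)$ is defined.

Since $\tau$ is injective and its image is disjoint from $G$, the sets $\tau^s(G_s)$, $s\ge0$, are pairwise disjoint. They lie in a bounded interval, so the measure of $G_s$ tends to zero, and almost every chain is finite. We discard the points with an infinite chain. Let $\gamma(t)$ be the sum of the loads at the points of the chain of $t$. By disjointness,
\begin{equation}\label{eq:chains}
\int_G\gamma(t)\,dt=\sum_{s\ge0}\int_{\tau^s(G_s)}u(t)\,dt\le\Dsum .
\end{equation}

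Let $t\in G\cap O_j$, where possibly $j=0$. When the chain of $t$ starts in or enters the interval $O_v$ of a job $v$, the point in question belongs to $G$ or to $R_i$ for a job $i\ne v$. Hence it lies in $O_v\setminus R_v$, so that $x_v\neq0$ and its load is at least $c_v$. The intervals visited by the chain, with consecutive repetitions removed, thus form a walk from $j$ to $0$ in the digraph, and $\gamma(t)\ge D(j)$. Clearly, also $\gamma(t)\ge u(t)$.

Fix an integer $A\ge0$ and let $E_A=\{t\in G:\gamma(t)\le A\}$. Suppose that $t<t'$ belong to $E_A\cap O_j$, and let $i$ be an old job processed between $t$ and $t'$ in $\sigma$. Job $j$ itself is too long for this, so $i\ne j$ and $O_i$ is disjoint from $[t,t']$. Therefore $Q_i$ contains $t$ or $t'$. There are at most $u(t)+u(t')\le2A$ such jobs, which shows that $E_A\cap O_j$ meets at most $2A+1$ gaps. Moreover, $E_A$ meets $O_j$ only if $D(j)\le A$. By Proposition~\ref{prop:ball}, $E_A$ meets at most $\nu_A=(2A+1)^2e^{\pi\sqrt A}$ gaps.

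It follows that $G\setminus E_A$ has measure at least $\sum_{r>\nu_A}g_r$. As $\gamma$ takes nonnegative integer values,
\[
\int_G\gamma(t)\,dt\ge\sum_{A\ge0}\ \sum_{r>\nu_A}g_r=\sum_r\beta_rg_r .
\]
Together with \eqref{eq:chains}, this proves the theorem.
\end{proof}

\subsection{Opening gaps by re-sequencing}
We now show that Theorem~\ref{thm:ineq} is asymptotically exact for gaps of equal length. The sequences that served above as codes become the jobs of the instance.

\begin{thm}\label{thm:sharp}
Let $\mu(m)$ be the infimum of $\Dsum$ over all instances and all schedules with $m$ gaps of length at least one. Then
\[
\mu(m)=(1+o(1))\,\frac{m\ln^2m}{\pi^2}\qquad\text{as }m\to\infty .
\]
\end{thm}
\begin{proof}
Theorem~\ref{thm:ineq} gives $\mu(m)\ge\sum_{r\le m}\beta_r\sim m\ln^2m/\pi^2$.

For the upper bound, order the sequences lexicographically. Let $A$ be the least integer for which $Z'_A$ contains at least $m$ sequences $z<0$. There are $(|Z'_A|-1)/2$ such sequences, so $A\sim\ln^2m/\pi^2$ by Property~\ref{pr:count}. Let $V$ consist of $m$ of them with the smallest values of $\|z\|$. The \textit{parent} $\hat z$ of $z\ne0$ is obtained by moving its last nonzero entry one unit towards zero. Then $\|z\|=\|\hat z\|+\ell(z)$, and $V\cup\{0\}$ is a tree with root $0$. For each $i$, a vertex $y$ has at most one child $z<y$ and one child $z>y$ with $\ell(z)=i$, and it has none unless $\ell(y)\le i\le A^{2/3}$.

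Each $z\in V$ is an old job, and $p_z$ is the number of its descendants, including itself. Schedule $\pi^*$ processes these jobs in lexicographic order, each followed by a marker of $N\ge1$ jobs with total length $1/m^2$. The value of $N$ is irrelevant here. This schedule is optimal, for instance, for $\overline T$ with due dates $d_j=C_j(\pi^*)$.

In $\sigma$, the markers do not move, and each $z\in V$ is processed inside $O_{\hat z}$. The children $z<y$ of a vertex $y$ are packed against the left end of $O_y$, and the children $z>y$ against the right end. On both sides, a child with a larger value of $\ell$ is closer to the end (Figure~\ref{fig:tree}). The children of $y\in V$ have total length $p_y-1$, so $O_y$ contains one gap, of unit length. These $m$ gaps are separated by the markers.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.55cm,y=0.5cm]
\node at (-1,3){$\pi^*$};
\draw[->](0,2.5)--(20,2.5) node[right]{\small $t$};
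\foreach \s/\e/\n in {0/1/1,1/3/2,3/4/3,4/9/4,9/10/5,10/11/6,11/12/7}
 {\draw[fill=black!10](\s,2.5) rectangle node{\small \n} (\e,3.5);}
\node at (-1,0.5){$\sigma$};
\draw[->](0,0)--(20,0) node[right]{\small $t$};
\foreach \s/\e/\n in {1/2/1,4/5/3,5/7/2,8/9/5,12/13/7,13/14/6,14/19/4}
 {\draw[fill=black!10](\s,0) rectangle node{\small \n} (\e,1);}
\foreach \s in {1,3,4,9,10,11,12}
 {\draw[line width=1.6pt](\s,2.5)--(\s,3.7);\draw[line width=1.6pt](\s,0)--(\s,1.2);}
\node[below] at (0,0){\small $0$};
\node[below] at (12,0){\small $P$};
\end{tikzpicture}
\caption{The packing rule on the tree whose jobs $1,\dots,7$ are $(-3)$, $(-2)$, $(-1,-1)$, $(-1)$, $(-1,1)$, $(0,-1)$, $(0,0,-1)$. Thick lines are markers. Neglecting their length, seven gaps cost $\Dsum=21$, against at least $28$ without re-sequencing.}
\label{fig:tree}
\end{figure}

The markers passed by a job $z$ have total length at most $1/m$. The rest of $\Delta_z$ is the sum of the lengths of
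\begin{enumerate}
\item[(a)] job $z$ itself;
\item[(b)] the jobs strictly between $z$ and $\hat z$ in lexicographic order;
\item[(c)] the siblings of $z$ that are on the same side of $\hat z$ and have a larger value of $\ell$.
\end{enumerate}
A given $y\in V$ occurs once under (a), and at most $\ell(y)-\ell(\hat y)$ times under (c). Suppose that it occurs under (b) for $z$, and let $i=\ell(z)$. The sequences $z$ and $\hat z$ agree before position $i$, differ by one at position $i$, and vanish after it. So $y$ agrees with one of them up to position $i$ and has a nonzero entry later. The sign of the first such entry tells whether $y$ agrees with the smaller or the larger of the two. Hence $i<\ell(y)$, and $y$ and $i$ determine $z$. Thus $y$ occurs at most $\ell(y)-1$ times under (b).

Since $p_y$ counts the $z\in V$ whose path to the root contains $y$, summing along these paths gives
\[
\Dsum\le1+\sum_{y\in V}p_y\bigl(\ell(y)+\ell(y)-\ell(\hat y)\bigr)
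=1+\sum_{z\in V}\bigl(\|z\|+\ell(z)\bigr)\le1+m(A+A^{2/3}).\qedhere
\]
\end{proof}

The gaps in this construction can be left idle or filled with $m$ new jobs of unit length. Theorem~\ref{thm:sharp} therefore holds also when idle time is forbidden.

\section{Bounds on the number of idle periods}
Let $\delta\ge0$. We say that $k$ idle periods \textit{suffice} for an instance, at tolerance $\delta$, if for every feasible schedule $\sigma$ there is a schedule $\sigma'$ with at most $k$ idle periods, with $f(\sigma')\le f(\sigma)$, and with disruption at most $(1+\delta)\epsilon$. The job sequence of $\sigma'$ is arbitrary. Let $\kappa_{max}(n,\delta)$ and $\overline\kappa(n,\delta)$ be the least numbers that suffice for all instances with $n_O\le n$ and a regular objective, under the constraints $\Dmax\le\epsilon$ and $\Dsum\le\epsilon$ respectively.

Table~\ref{tb:main} collects the results for fixed $\delta>0$. The zeros are due to \citet{HP04} and \citet{LPR24}, with $\pi^*$ in earliest due date (EDD) or (weighted) shortest processing time order. The other entries are proved in this section.

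\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cc}
$f$ & $\Dmax$ & $\Dsum$\\ \hline
$\overline C$ & $0$ & $0$\\
$L_{max}$, $\overline{wC}$ & $0$ & $\Omega(\sqrt n)$ and $O(n/\log^2n)$\\
$\overline U$, $\overline T$ & $\lceil1/\delta\rceil-1$ & $\Omega(\sqrt n)$ and $O(n/\log^2n)$\\
worst regular objective & $\lceil1/\delta\rceil-1$ & $\Theta(n/\log^2n)$\\ \hline
\end{tabular}
\caption{Worst-case number of idle periods needed, for fixed $\delta>0$ and large $n$.}
\label{tb:main}
\end{table}

The upper bounds need no re-sequencing. Call $\sigma'$ an \textit{advance} of $\sigma$ if it has the same job sequence and completes no job later. Then $f(\sigma')\le f(\sigma)$ for every regular $f$. Write $I_j(\sigma)$ for the total idle time before job $j$. For a given sequence, any nonnegative values $I_j$ that are nondecreasing along the sequence define a schedule. Its number of idle periods is the number of distinct positive values among them.

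\begin{prop}\label{prop:round}
Let $\sigma$ be any schedule.
\begin{enumerate}
\item[(i)] For every integer $k\ge0$, it has an advance $\sigma'$ with at most $k$ idle periods and
\[
\Dmax(\sigma')\le\Bigl(1+\frac1{k+1}\Bigr)\Dmax(\sigma).
\]
\item[(ii)] For all integers $k>k_0\ge1$, it has an advance $\sigma'$ with at most $k$ idle periods and
\[
\Dsum(\sigma')\le\Bigl(1+\frac{n_O}{2(k-k_0)\beta_{k_0+1}}\Bigr)\Dsum(\sigma).
\]
\end{enumerate}
\end{prop}
\begin{proof}
First shift the new jobs to the left as far as possible, keeping the sequence and the times of the old jobs. We may thus assume that all idle time lies in gaps, with at most one idle period in each.

(i) The total idle time $I$ is at most $\Dmax(\sigma)$, by Property~\ref{pr:basic}(i). Round each $I_j$ down to the set $\{iI/(k+1):0\le i\le k\}$. No job moves by more than $I/(k+1)$.

(ii) Write $I_j=X_j+Y_j$, where $X_j$ is the part that lies in the $k_0$ longest gaps. By Theorem~\ref{thm:ineq}, the total idle time $Y$ in the other gaps is at most $\Dsum(\sigma)/\beta_{k_0+1}$. If $Y=0$, we are done. Otherwise, let $h=Y/(k-k_0)$ and draw $\xi$ uniformly from $(0,h]$. Keep $X_j$, and round $Y_j$ down to the set $\{0\}\cup\{\xi+ih:0\le i<k-k_0\}$. Starting from zero, the first term increases at most $k_0$ times along the sequence, and the rounded second term at most $k-k_0$ times. So there are at most $k$ idle periods. Job $j$ moves by at most $(Y_j-\xi)\bmod h$, which has expectation $h/2$. For some $\xi$, the total deviation therefore increases by at most $n_Oh/2$.
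\end{proof}

\begin{thm}\label{thm:max}
For every $\delta>0$, $\kappa_{max}(n,\delta)\le\lceil1/\delta\rceil-1$. Equality holds for $n\ge2\lceil1/\delta\rceil-2$, already for $f\in\{\overline U,\overline T\}$ and one new job.
\end{thm}
\begin{proof}
Let $m=\lceil1/\delta\rceil-1$. The upper bound is Proposition~\ref{prop:round}(i) with $k=m$. For the lower bound, assume $m\ge1$ and note that $1/m>\delta$. Take a large integer $h$, let $\epsilon=mh+2$, and consider the following instance:
\begin{itemize}
\item $\pi^*=(a_1,b_1,\dots,a_m,b_m)$, with $p_{a_r}=\epsilon+1+rh$ and $p_{b_r}=1$;
\item $d_{b_r}=P_r$ and $d_{a_r}=P_r+1+rh$, where $P_r=C_{b_r}(\pi^*)$ and $P_0=0$;
\item the new job has processing time $1$ and due date $1$.
\end{itemize}
No job is late in $\pi^*$, so it is optimal. Let $\sigma$ start with the new job and continue, for $r=1,\dots,m$, with $h$ units of idle time, $b_r$ and $a_r$. Then $a_r$ completes at $d_{a_r}$, with $\Delta_{a_r}=rh+2$, and $b_r$ completes at $P_r-\epsilon$. Hence $\sigma$ is feasible and $f(\sigma)=0$.

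Let $\sigma'$ have no late job and fewer than $m$ idle periods. The new job and the first $r$ pairs complete by $d_{a_r}$, which leaves only $rh$ other units of time before that date. So no $a_s$ with $s>r$ precedes $a_r$, and the idle time $y_r$ before $a_r$ is at most $rh$. Also, $b_r$ precedes $a_r$, since otherwise the new job and the first $r$ pairs would all complete by time $P_r$. With $y_0=0$, some $r$ satisfies $y_r=y_{r-1}\le(r-1)h$. For this $r$,
\[
C_{b_r}(\sigma')\le S_{a_r}(\sigma')\le1+P_{r-1}+m+(r-1)h,
\]
where the term $m$ accounts for $b_r,\dots,b_m$. Since $P_r=P_{r-1}+\epsilon+2+rh$, we get $\Delta_{b_r}\ge\epsilon+h+1-m$. As $h$ grows, the ratio of this bound to $\epsilon$ tends to $1+1/m>1+\delta$.
\end{proof}

We turn to the total deviation. The lower bound is more delicate, because a competing schedule may close an idle period by filling it with later jobs. We choose the processing times so that any exact filling needs a job from far away.

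\begin{thm}\label{thm:sum}
For every fixed $\delta>0$, $\overline\kappa(n,\delta)=\Theta(n/\log^2n)$, and
\[
\overline\kappa(n,\delta)\le\Bigl(\frac{\pi^2}{2\delta}+o(1)\Bigr)\frac n{\ln^2n}.
\]
The lower bound holds with one new job, a unique optimal schedule $\pi^*$, and an objective that is a sum of step functions with at most two steps each.
\end{thm}
\begin{proof}
Let $c>\pi^2/(2\delta)$. Apply Proposition~\ref{prop:round}(ii) with $k=\lfloor cn/\ln^2n\rfloor$ and $k_0=\lfloor k/\ln k\rfloor$. Since $\beta_{k_0+1}\sim\ln^2n/\pi^2$, the factor is at most $1+\pi^2/(2c)+o(1)$, which is below $1+\delta$ for large $n$. This proves the upper bound.

\textit{The instance.} Fix an even integer $\lambda>2^{10}(1+\delta)$. Let $d\ge1$ be an integer and $K=\lambda d$. We define blocks of old jobs, and call the first job of a block its \textit{head}.
\begin{itemize}
\item Block $B_0$ consists of jobs of lengths $2K,2K-1,\dots,K+1$, each followed by a marker of $K^2$ jobs.
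\item For $1\le i\le d$, block $B_i$ consists of a head of length $2^{i+1}K$, followed by two copies of $B_{i-1}$.
\item Schedule $\pi^*$ is $B_d$, with its head, the \textit{top job}, lengthened by one unit.
\item All markers together have length $1/4$, and the new job has length $1$.
\end{itemize}
Then $n_O\le2^{d+1}K^3$. Block $B_0$ has length at most $2K^2-1$, so $P\le2^{d+1}K(K+d)\le2^{d+2}K^2$.

In $\sigma$, the new job starts at time $0$, the top job starts at time $P$, and the markers do not move. In every copy of $B_i$, $i\ge1$, the heads of the two sub-blocks fill the original interval of its head (after the new job, if $i=d$). In every copy of $B_0$, the job of length $s-1$ starts where the job of length $s$ started in $\pi^*$, for $K+2\le s\le2K$. The top job is the only one that is delayed. The copies of $B_i$ are disjoint, so the heads of their sub-blocks move by at most $2P$ in total, for each $i\geq1$. The top job moves by $P$, and the remaining jobs by at most $P$ in total. We set
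\begin{equation}\label{eq:eps}
\epsilon=\Dsum(\sigma)\le2(d+1)P\le2^{d+4}K^3/\lambda .
\end{equation}

Let $\omega=n_O+1$, and let $[\,\cdot\,]$ be $1$ for a true statement and $0$ otherwise. The objective is the sum of the costs
\[
f_j(C)=[C>C_j(\sigma)]+\omega\,[C>C_j(\pi^*)],\qquad j\in J^O,
\]
and the cost $(\omega+1)[C>1]$ of the new job. Schedule $\pi^*$ costs less than $\omega$. Any other schedule of the old jobs delays one of them, so $\pi^*$ is the unique optimum. We have $f(\sigma)=\omega$. If $f(\sigma')\le\omega$, then $\sigma'$ starts with the new job. Its last old job completes after $P$ and already costs at least $\omega$. Hence
\begin{equation}\label{eq:dom}
C_j(\sigma')\le C_j(\sigma)\quad\text{for every job }j.
\end{equation}

\textit{The cost of closing an idle period.} Let $\sigma'$ satisfy \eqref{eq:dom} and have at most $2^dK/8$ idle periods. In each marker, choose as its representative a job of least deviation in $\sigma'$. Call the marker \textit{good} if this deviation is at most $1/4$. Any other marker contributes at least $K^2/4$ to $\Dsum(\sigma')$.

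A \textit{slot} is the original interval $[t,t+s)$ of a job of length $s$ in a copy of $B_0$, with $3K/2<s<2K$. There are $2^d(K/2-1)\ge2^dK/4$ slots, and each lies between two markers. If both are good, the \textit{window} of the slot is the interval between the two representatives in $\sigma'$. By \eqref{eq:dom}, it begins in $[t-1/2,t]$ and ends in $[t+s-1/4,t+s+1/4]$. Different windows are disjoint and separated by jobs, so at most $2^dK/8$ of them contain idle time.

Consider a window without idle time, and disregard the marker jobs in it. The other jobs in it have a total length in $[s-1/2,s+3/4]$. This length is an integer, so it equals $s$. Each of these jobs completes after $t$ in $\sigma'$, and hence in $\sigma$. So it is either one of the jobs of lengths $s-1,\dots,K+1$ of this copy of $B_0$, or it starts in $\sigma$ no earlier than the end of this copy. One job of the first kind is shorter than $s$, and two are longer than $s$. The window therefore contains a job $j$ of the second kind. It starts before $t+s$ in $\sigma'$, whence
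\[
S_j(\sigma)-S_j(\sigma')\ge(s-1)+\dots+(K+1)\ge K^2/2 .
\]
Job $j$ is not the top job, which is too long. Thus $S_j(\sigma)\le S_j(\pi^*)$, and $\Delta_j(\sigma')\ge K^2/2$.

At least $2^dK/8$ slots either have a window without idle time or are adjacent to a marker that is not good. A marker is adjacent to at most two slots, so each of these slots accounts for a deviation of at least $K^2/8$. By \eqref{eq:eps},
\[
\Dsum(\sigma')\ge2^{d-6}K^3\ge2^{-10}\lambda\epsilon>(1+\delta)\epsilon .
\]
So more than $2^dK/8$ idle periods are needed. Finally, take the largest $d$ with $2^{d+1}K^3\le n$. Then $2^dK^3=\Theta(n)$ and $K=\Theta(\log n)$, which gives $2^dK/8=\Omega(n/\log^2n)$.
\end{proof}

When jobs can only be advanced within the given sequence, the constant in the upper bound is exact.

\begin{prop}\label{prop:timing}
Let $\delta>0$ and $0<c<\pi^2/(2\delta)$. For all large $n$, there is an instance with $n_O\le n$ and a schedule $\sigma$ such that every advance $\sigma'$ of $\sigma$ with at most $cn/\ln^2n$ idle periods has $\Dsum(\sigma')>(1+\delta)\Dsum(\sigma)$.
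\end{prop}
\begin{proof}
Take the schedule of Theorem~\ref{thm:sharp}, with idle gaps, $m=\lfloor n/\ln^{3/2}n\rfloor$ and $N=\lfloor n/m\rfloor-1$. Let $k=\lfloor cn/\ln^2n\rfloor$. Then $A^{2/3}=o(N)$ and $m/k\to\infty$.

The jobs of the $r$th marker have $I_j(\sigma)=r$. Let $r-\alpha_r$ be the idle time before the last of them in $\sigma'$, and put $\alpha_0=0$. Every job of this marker moves by at least $\alpha_r\ge0$. The markers divide the other jobs into groups $r=0,\dots,m$, each with at most $2A^{2/3}$ jobs. A job of group $r$ has $I_j(\sigma)\le r+1$ and $I_j(\sigma')\ge r-\alpha_r$, so it moves by at most $1+\alpha_r$. Hence
\[
\Dsum(\sigma')-\Dsum(\sigma)\ge(N-2A^{2/3})\sum_{r=1}^m\alpha_r-2A^{2/3}(m+1).
\]
The values $r-\alpha_r$, $1\le r\le m$, form at most $k+1$ constant runs. Within a run, $\alpha_r$ increases by one at each step, so a run of $h$ terms contributes at least $h(h-1)/2$ to the sum. By convexity, $\sum_r\alpha_r\ge\frac m2\bigl(\frac m{k+1}-1\bigr)$. The increase in total deviation is thus at least
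\[
(1-o(1))\frac{Nm^2}{2k}=(1-o(1))\frac{m\ln^2n}{2c},
\]
whereas $\Dsum(\sigma)\le(1+o(1))\,m\ln^2n/\pi^2$. Since $\pi^2/(2c)>\delta$, the claim follows.
\end{proof}

Lastly, we consider the four classical objectives for which \citet{RST23} found idle time to be necessary under the total deviation.

\begin{thm}\label{thm:classical}
Let $f\in\{L_{max},\overline{wC},\overline U,\overline T\}$. Problem $1|\Dsum\le\epsilon|f$ has instances with one new job and $n_O\le n$ that need $\Omega(\sqrt n)$ idle periods at any fixed tolerance $\delta>0$, and $\Omega(n)$ at tolerance $0$. In these instances, $\pi^*$ is in weighted shortest processing time order for $\overline{wC}$, and in EDD order otherwise.
\end{thm}
\begin{proof}
Let $m$ be a positive multiple of $4$, $N=4+\lceil40\delta m\rceil$ and $\eta=1/100$. Consider the following instance:
\begin{itemize}
\item $\pi^*=(b_0,a_1,M_1,b_1,\dots,a_m,M_m,b_m)$, where each $M_r$ is a marker of $N$ jobs with total length $\eta$;
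\item $p_{a_r}=m+r$ and $p_{b_r}>4(1+\delta)m^2$;
\item the new job has length $m$.
\end{itemize}
Let $\sigma$ start with the new job and $b_0$, and continue, for $r=1,\dots,m$, with one unit of idle time, $M_r$, $a_r$ and $b_r$. The markers do not move, and we set
\[
\epsilon=\Dsum(\sigma)=m+\sum_{r=1}^m(2m+2r+\eta)\le4m^2 .
\]
For $L_{max}$, $\overline U$ and $\overline T$, the new job is due at time $m$, and the due dates of the old jobs increase along $\pi^*$ and exceed the makespan of $\sigma$. For $\overline{wC}$, the ratios $w_j/p_j$ decrease along $\pi^*$, and the weight of the new job exceeds $\sum_{j\in J^O}w_jC_j(\sigma)/\min_jp_j$. In all cases, $f(\sigma')\le f(\sigma)$ forces the new job to be the first job of $\sigma'$.

Suppose that such a schedule $\sigma'$ has $\Dsum(\sigma')\le(1+\delta)\epsilon$ and at most $m/4$ idle periods. By Property~\ref{pr:basic}(ii), no old job changes its order with any $b_r$. Let $j_r$ be a job of $M_r$ with the least deviation, and let $e_r$ be this deviation. If $j_r$ follows $a_r$, then $e_r\ge m-\eta$. If it precedes $a_r$, then $|I_{j_r}(\sigma')-r|\le e_r+\eta$. In both cases, the idle time before $a_r$ is at least $r-e_r-\eta$, so $a_r$ and $b_r$ are each delayed by at least $m+r-e_r-\eta$. Adding the deviations of $b_0$ and of the markers, we obtain
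\[
\Dsum(\sigma')\ge\epsilon-3m\eta+(N-2)\sum_{r=1}^me_r .
\]
For at least $m/4$ even values of $r$, there is no idle time between $b_{r-2}$ and $b_r$. For these, $I_{j_{r-1}}(\sigma')=I_{j_r}(\sigma')$, and the two cases above give $e_{r-1}+e_r\ge1-2\eta$. Since $N\ge4$, it follows that
\[
\Dsum(\sigma')-\epsilon\ge Nm/10>4\delta m^2\ge\delta\epsilon,
\]
a contradiction. So more than $m/4$ idle periods are needed, while $n_O=m(N+2)+1=O(m+\delta m^2)$.
\end{proof}

The first step in the proof of Proposition~\ref{prop:round} leaves at most $n_O$ idle periods and does not change the disruption. The bound for tolerance $0$ is therefore of the right order.

\section{Conclusions}
We studied the number of idle periods in single machine rescheduling for new orders. Re-sequencing can lower the total deviation needed to open $m$ unit gaps from quadratic to $(1+o(1))\,m\ln^2m/\pi^2$, and no further. This bound determines the order of the number of idle periods needed in the worst case over regular objectives. At a fixed positive tolerance, it is $\Theta(n/\log^2n)$ under the total deviation, whereas under the maximum deviation it is $\lceil1/\delta\rceil-1$ for all large $n$.

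Two questions are left open. For the four classical objectives of Theorem~\ref{thm:classical} and fixed $\delta>0$, we do not know the order of the number of idle periods between $\sqrt n$ and $n/\log^2n$. We also do not know whether re-sequencing improves the constant $\pi^2/(2\delta)$ of Theorem~\ref{thm:sum}.

\begin{thebibliography}{99}
\bibitem[Baptiste(2006)]{B06}
Baptiste, P. (2006). Scheduling unit tasks to minimize the number of idle periods: a polynomial time algorithm for offline dynamic power management. In \textit{Proceedings of the 17th ACM-SIAM Symposium on Discrete Algorithms}, 364--367.

\bibitem[Bentley and Saxe(1980)]{BS80}
Bentley, J.~L. and Saxe, J.~B. (1980). Decomposable searching problems I: static-to-dynamic transformation. \textit{Journal of Algorithms}, 1:301--358.

\bibitem[Chrobak et~al.(2014)]{CGLN14}
Chrobak, M., Golin, M., Lam, T.-W., and Nogneng, D. (2014). Scheduling with gaps: new models and algorithms. arXiv:1410.7092.

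\bibitem[Chung(1985)]{C85}
Chung, F.~R.~K. (1985). On the cutwidth and the topological bandwidth of a tree. \textit{SIAM Journal on Algebraic and Discrete Methods}, 6:268--277.

\bibitem[Corteel and Lovejoy(2004)]{CL04}
Corteel, S. and Lovejoy, J. (2004). Overpartitions. \textit{Transactions of the American Mathematical Society}, 356:1623--1635.

\bibitem[Hall and Potts(2004)]{HP04}
Hall, N.~G. and Potts, C.~N. (2004). Rescheduling for new orders. \textit{Operations Research}, 52:440--453.

\bibitem[Hardy and Ramanujan(1918)]{HR18}
Hardy, G.~H. and Ramanujan, S. (1918). Asymptotic formulae in combinatory analysis. \textit{Proceedings of the London Mathematical Society (2)}, 17:75--115.

\bibitem[Kac(1947)]{K47}
Kac, M. (1947). On the notion of recurrence in discrete stochastic processes. \textit{Bulletin of the American Mathematical Society}, 53:1002--1010.

\bibitem[Lendl et~al.(2024)]{LPR24}
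Lendl, S., Pferschy, U., and Rener, E. (2024). Rescheduling with new orders under bounded disruption. \textit{INFORMS Journal on Computing}. doi:10.1287/ijoc.2023.0038.

\bibitem[Rener et~al.(2022)]{RST22}
Rener, E., Salassa, F., and T'kindt, V. (2022). Single machine rescheduling for new orders with maximum lateness minimization. \textit{Computers \& Operations Research}, 144:105815.

\bibitem[Rener et~al.(2023)]{RST23}
Rener, E., Salassa, F., and T'kindt, V. (2023). Single machine rescheduling for new orders: properties and complexity results. arXiv:2307.14876.

\bibitem[Rener et~al.(2025)]{RST25}
Rener, E., Salassa, F., and T'kindt, V. (2025). Single machine rescheduling for new orders with maximum and total time disruption constraints. \textit{Journal of Scheduling}. doi:10.1007/s10951-025-00837-0.
\end{thebibliography}
\end{document}
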